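# A Stability Threshold and Tight Complexity Bounds for Stochastic ADMM in Non-smooth and Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Liang and Zhang combined the linearized alternating direction method of multipliers (ADMM) with variance-reduced gradients to minimize $\frac1n\sum_i H_i(x)+F(Ax)$, where each $H_i$ is $L$-smooth and $A$ is surjective. We determine, up to absolute constants, how far the step-size and complexity guarantees of this method can be improved.

Consider SAGA with batch size $b$, penalty $\beta$ and primal step $1/\tau$. In a parameter range with large penalty and small dual step, worst-case stability is decided by $\beta\|A\|^2L^2n^2/(b\tau)^3$. If this number is small, the KKT residuals are square summable. If it is large, there is a semialgebraic problem on which the iterates stay bounded and oscillate forever, for every sampling order that visits each index infinitely often.

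We also optimize the $O(1/T)$ bound on the mean squared KKT residual over all constant parameters. With $\kappa$ the condition number of $AA^T$, the resulting gradient complexity is proportional to $\kappa+\kappa^{1/3}n^{2/3}$ for SAGA and loopless SVRG, and to $\kappa+\sqrt n$ for loopless SARAH.

**Key words.** Non-convex optimization · stochastic ADMM · variance reduction · lower bounds

**AMS subject classifications.** 90C26 · 90C30 · 90C60 · 65K05

## 1 Introduction

Tomographic reconstruction and regularized classification both fit a large data set while penalizing a linear transform of the unknown. They lead to the problem

$$\min_{x\in\mathbb R^d}\ f(x):=H(x)+F(Ax),\qquad H=\frac1n\sum_{i=1}^nH_i, \tag{1}$$

in which neither $H$ nor $F$ need be convex. Two features make (1) expensive: $n$ is large, and $A$ is often ill-conditioned. This paper studies how the two interact in stochastic ADMM. Throughout, each $\nabla H_i$ is $L$-Lipschitz, $\lambda\,\mathrm{Id}\preceq AA^T\preceq\Lambda\,\mathrm{Id}$ with $\lambda>0$, and $\kappa=\Lambda/\lambda$.

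### 1.1 Stochastic alternating direction method of multipliers

The augmented Lagrangian of (1) is
$$\mathcal L_\beta(x,z,u)=H(x)+F(z)+\langle u,Ax-z\rangle+\tfrac\beta2\|Ax-z\|^2 .$$
Bian, Liang and Zhang [1] proposed the following method, where $g_t$ is an estimate of $\nabla H(x_t)$.

> **Algorithm 1 (SADMM).** Choose $\beta,\tau,\sigma>0$, $x_0$ and $u_0$. For $t=0,\dots,T-1$, set
> $$\begin{aligned} z_{t+1}&\in\arg\min_z\ \mathcal L_\beta(x_t,z,u_t),\\ x_{t+1}&=x_t-\tfrac1\tau\big(g_t+A^Tu_t+\beta A^T(Ax_t-z_{t+1})\big),\\ u_{t+1}&=u_t+\sigma\beta(Ax_{t+1}-z_{t+1}).\end{aligned}$$
> Return a uniformly random iterate.

We take $u_0=0$. The analysis in [1] gives one sufficient condition on $(\beta,\tau,\sigma)$ for a whole class of estimators, and the experiments there favor SARAH. We ask which conditions are necessary, and whether the advantage of SARAH can be proved.

### 1.2 Contributions

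1. **A sufficient condition.** For large penalties and small dual steps, as specified in (4), SADMM with SAGA has square-summable residuals once $(b\tau)^3\ge120\,\beta\Lambda L^2n^2$ (Theorem 3.2). The penalty can be independent of $n$, and $b=1$ is allowed.

2. **A matching example.** In the same range, this condition is necessary up to an absolute constant (Theorem 3.3). The example is semialgebraic and its iterates are bounded, so the Kurdyka–Łojasiewicz (KL) property does not help. It works for uniform, reshuffled and cyclic sampling alike. It also shows that the SAGA constants stated in [1] admit parameters for which the method does not converge (Remark 3.5).

3. **Tight complexity.** With the best constant parameters, the $O(1/T)$ guarantee gives mean squared residual $\varepsilon^2$ after the following numbers of component gradients, beyond the first $n$ (Theorem 3.4). The lower bounds are for Algorithm 1.

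| Estimator | Upper and lower bound, in units of $L\Delta/\varepsilon^2$ |
|---|---|
| SAGA, loopless SVRG | $\kappa+\kappa^{1/3}n^{2/3}$ |
| loopless SARAH | $\kappa+\sqrt n$ |

Here $\Delta$ is the initial gap defined in (3). The ratio of the two rows has order $n^{1/6}$ at $\kappa=1$, order $n^{1/3}$ at $\kappa=\sqrt n$, and order $1$ for $\kappa\ge n$.

### 1.3 Related work

The deterministic iteration, and the use of a small dual step to control the multiplier, are due to Boţ, Csetnek and Nguyen [2]. The estimator framework of [1] comes from Driggs et al. [4]. For convex regularizers, Huang, Chen and Huang [6] proved complexities of order $n^{2/3}$ and $\sqrt n$ for variance-reduced ADMM. They use batches of those same sizes, and their constants depend on $A$.

For smooth problems, Reddi et al. [13] obtained the step $n^{-2/3}/L$ for SAGA. We use their observation that unbiased errors accumulate more slowly than the drift. With a convex proximal term, the bound in [14] has order $n$ at $b=1$. The order $\sqrt n$ is attained by SPIDER [5] and is necessary for all algorithms, even under individual smoothness [12]. Liu, Lin and Xu [10] treat deterministic methods with convex regularizers, where the nearly tight dependence is $\sqrt\kappa$ in our notation.

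Known non-convergence examples include cycles of deterministic ADMM [16] and a mini-batch example driven by steps that are not square summable [8]. Zhang [17] showed that a KL inequality in expectation does not follow from the usual descent conditions. In our example the method has constant steps and keeps regenerating its own noise. The idea of turning noise into directed motion is borrowed from Brownian ratchets [15]. We know of no earlier lower bound for stochastic ADMM that is tight jointly in $n$ and $\kappa$.

**Paper organisation.** Section 2 fixes notation. Section 3 states the theorems and outlines their proofs, and Section 4 constructs the examples. Complete proofs are in Appendix A.

## 2 Preliminaries

Unless stated otherwise, the batches $J_t$ are independent uniform $b$-element subsets of $\{1,\dots,n\}$. We write $\mathbb E_t$ for expectation given the draws before iteration $t$. Ties in the $z$-step are broken by any function of those draws, so each iterate takes finitely many values.

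**Definition 2.1 (SAGA [3] and loopless SVRG [7, 9]).** Set $\varphi_0^i=x_0$ and
$$g_t=\frac1b\sum_{j\in J_t}\big(\nabla H_j(x_t)-\nabla H_j(\varphi^j_t)\big)+\frac1n\sum_{i=1}^n\nabla H_i(\varphi_t^i).$$
Then set $\varphi^i_{t+1}=x_t$ for $i\in I_t$, and $\varphi^i_{t+1}=\varphi^i_t$ otherwise. For SAGA, $I_t=J_t$ and $q:=b/n$. For SVRG, $I_t$ is independently $\{1,\dots,n\}$ with probability $q\in(0,1]$, and is empty otherwise.

**Definition 2.2 (loopless SARAH [11, 4]).** Set $g_0=\nabla H(x_0)$. For $t\ge1$, set $g_t=\nabla H(x_t)$ with probability $q\in(0,1]$. Otherwise set
$$g_t=g_{t-1}+\frac1b\sum_{j\in J_t}\big(\nabla H_j(x_t)-\nabla H_j(x_{t-1})\big).$$

For all three estimators, the expected number of component gradients per iteration is $\bar b:=b+nq$, within a factor of two.

The $z$-step gives $v_t:=u_t+\beta(Ax_t-z_{t+1})\in\partial F(z_{t+1})$. We measure stationarity by the KKT residual $R_t$ of the triple $(x_t,z_{t+1},v_t)$:

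$$R_t^2:=\|G_t\|^2+\frac{L^2}{\lambda}\|Ax_t-z_{t+1}\|^2,\qquad G_t:=\nabla H(x_t)+A^Tv_t. \tag{2}$$

The point $x_t'=x_t-A^\dagger(Ax_t-z_{t+1})$ then satisfies $\operatorname{dist}(0,\partial f(x'_t))\le\sqrt2R_t$. The initial gap is

$$\Delta:=f(x_0)-\inf f+\|\nabla H(x_0)\|^2/L. \tag{3}$$

It is at most $3(f(x_0)-\inf H-\inf F)$.

A real sequence $\pi$ has *drop at most $r$* if $\pi_{t'}\ge\pi_t-r$ whenever $t\le t'$.

**Lemma 2.3 (Barrier).** Let $\xi_{t+1}=\xi_t+\pi_{t+1}-\pi_t+f_t$ on an interval of times, where $\pi$ has drop at most $r$ and $f_t\ge-\delta$ for some $\delta\ge0$. Suppose that $f_t\ge0$ whenever $a-r-\delta\le\xi_t<a$. If $\xi\ge a$ initially, then $\xi\ge a-r-\delta$ throughout.

*Proof.* Assume the bound up to time $t$, and let $s\le t$ be the last time with $\xi_s\ge a$. Then $f_j\ge0$ for $s<j\le t$. Hence $\xi_{t+1}\ge\xi_s+\pi_{t+1}-\pi_s+f_s\ge a-r-\delta$. ∎

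Applied to $-\xi$, the lemma gives upper bounds.

## 3 Convergence analysis

We keep the assumptions of [1].

**Assumption 3.1.**

- **A.1)** $F$ is proper and lower semicontinuous, and $F$ and $H$ are bounded below.
- **A.2)** $\lambda\,\mathrm{Id}\preceq AA^T\preceq\Lambda\,\mathrm{Id}$ with $\lambda>0$.
- **A.3)** Each $\nabla H_i$ is $L$-Lipschitz.

In every example below, two idle coordinates can be added to make $\lambda$ and $\Lambda$ the exact extreme eigenvalues.

Consider the parameter range

$$L\le\sigma\tau\le10^{-4}\beta\lambda,\qquad 2\beta\Lambda\le\tau, \tag{4}$$

and define
$$\Theta:=\frac{\beta\Lambda L^2}{bq^2\tau^3},\qquad\text{so that for SAGA}\quad\Theta=\frac{\beta\Lambda L^2n^2}{(b\tau)^3}.$$

**Theorem 3.2.** Let Assumption 3.1 and (4) hold, with $\Delta<\infty$. Use SAGA or SVRG with $\Theta\le1/120$, or SARAH with $bq\tau^2\ge6L^2$. Then
$$\sum_{t\ge0}\mathbb ER_t^2\le5\tau\Delta\qquad\text{and}\qquad\sum_{t\ge0}\mathbb E\|x_{t+1}-x_t\|^2<\infty .$$

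*Outline (see Appendix A.3).* We bound the multiplier increments over the whole run instead of one step at a time. Unbiased errors then enter the descent inequality with weight $2\beta\Lambda/\tau$, and arbitrary errors enter with weight $1$.

The next theorem shows that the condition on $\Theta$ has the right order for SAGA. Its assumptions on $\beta$ and $\sigma$ follow from (4).

**Theorem 3.3.** There is an absolute constant $\Theta_1$ with the following property. Use SAGA with
$$L\le\beta\Lambda\le2\tau,\qquad0<\sigma\le10^{-4},\qquad\Theta\ge\Theta_1 .$$
Then there is a problem in $\mathbb R^{n+2}$ satisfying Assumption 3.1, with $A=\sqrt\Lambda\,\mathrm{Id}$, quadratic $H_i$, and a semialgebraic $F$ with Lipschitz gradient, that behaves as follows. For every $x_0$ in a nonempty open set, and every sequence of batches containing each index infinitely often:

1. the sequence $(x_t,z_t,u_t)$ is bounded;
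2. the first coordinate of $x_t$ is infinitely often above $19$ and infinitely often below $-19$;
3. neither $R_t$ nor $\|x_{t+1}-x_t\|$ tends to zero.

In particular, these conclusions hold almost surely under uniform sampling.

*Outline (see Section 4.1 and Appendix A.4).* One coordinate crosses an interval in a small fraction of an epoch, which makes most stored gradients stale. Refreshing them lifts $n$ other coordinates over a step in the potential. This supplies the energy for the return crossing.

For fixed parameters, define the *complexity constant*
$$\mathcal C:=\bar b\,\sup\ \frac1\Delta\sum_{t\ge0}\mathbb ER_t^2 .$$
The supremum is over all problems satisfying Assumption 3.1 with the given $n,L,\lambda,\Lambda$, and all $x_0$ with $0<\Delta<\infty$. Thus $\mathcal C$ is the smallest constant such that
$$\frac1T\sum_{t<T}\mathbb ER_t^2\le\frac{\mathcal C\Delta}{\bar bT}$$
for all these problems and all $T$. The corresponding gradient count is $\mathcal C\Delta/\varepsilon^2$.

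**Theorem 3.4.** Let $n\ge2$. Take the infimum over all $\beta,\tau,\sigma>0$, all $b$ and, for SVRG and SARAH, all $q$. Up to absolute constants,
$$\inf\mathcal C\asymp\begin{cases}L\,(\kappa+\kappa^{1/3}n^{2/3})&\text{for SAGA and SVRG},\\ L\,(\kappa+\sqrt n)&\text{for SARAH}.\end{cases}$$
The upper bounds hold with $b=1$ and $\beta=10^4L/\lambda$. The lower bounds already hold when $F$ is the indicator of $\{0\}$ and $d\le2$.

*Outline (see Section 4.2 and Appendix A.5).* Stability of the mean iteration forces $\beta\lambda>L$. The penalty then has curvature at least $\kappa L$ in the stiffest direction, where it amplifies the sampling error.

**Remark 3.5 (The SAGA constants in [1]).** In this remark and the next we use the notation $\tilde\eta,\eta,C_2,V_1,V_\Upsilon,\rho$ of [1], and write $V=V_1+V_\Upsilon/\rho$. The theorems there assume $\tilde\eta>0$.

The appendix of the December 2020 version states that SAGA has $\rho=b/n$ and $V_\Upsilon=nL^2/(bn-1)$, with $V_1=0$. For $b=1$ this gives $V\le2nL^2$. Take
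$$A=\mathrm{Id},\quad\sigma=10^{-4},\quad\beta=\tau=10^4\sqrt nL,\quad\eta=4/\tau,\quad C_2=\tau/8 .$$
With the stated constants,
$$\frac{\tilde\eta}\tau=\frac14-\frac L{2\tau}-4\sigma-\frac{8(\sigma+L/\tau)^2}\sigma-\Big(\frac{64}\sigma+4\Big)\frac V{\tau^2}>0.2 .$$
However, $\Theta=10^{-8}n$, so Theorem 3.3 applies for large $n$. Square summability and finite length both fail.

The cause is a slip in the geometric-decay lemma of [1]: the factor $1/(bn)$ belongs to $\Upsilon_t$, but is also counted in the contraction factor. Our example does not contradict [1] when the constants $\rho=b/(2n)$ and $V_\Upsilon=134nL^2/b^2$ of [4] are used.

**Remark 3.6 (Dependence on $\kappa$).** The condition $\tilde\eta>0$ implies $\sigma<\beta\lambda/(12\tau)$, $\beta\Lambda<2\tau$ and $\sigma\beta\lambda\tau>8L^2+64V$. Hence $\tau^2>24\kappa^2(L^2+8V)$. This forces $\bar b\tau\gtrsim\kappa n^{2/3}L$ for SAGA with the constants of [4], and $\bar b\tau\gtrsim\kappa\sqrt nL$ for SARAH. Theorem 3.2 reduces the factor $\kappa$ to $\kappa^{1/3}$ for SAGA and removes it for SARAH, apart from an additive term $\kappa L$.

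## 4 Examples

### 4.1 A semialgebraic problem on which SAGA oscillates

Let $A=\sqrt\Lambda\,\mathrm{Id}$. Replacing $(F,z,u,\beta)$ by $(F(\sqrt\Lambda\,\cdot),z/\sqrt\Lambda,\sqrt\Lambda u,\beta\Lambda)$ leaves $x_t$ and $G_t$ unchanged. We may therefore assume $A=\mathrm{Id}$ and $L\le\beta\le2\tau$.

Let $\Gamma=10^7$ and let $c>0$ be a small absolute constant. Set
$$k=\frac{c\beta}\tau,\quad\nu=\frac qk,\quad\ell=L\sqrt{\frac\Gamma{c\Theta}},\quad\zeta=\frac\ell{b\tau},\quad h=kn\zeta^2=\Gamma q .$$
Write $x=(\theta,\omega,y^1,\dots,y^n)$ and $\eta^i=y^i/\zeta$. The components are
$$H_i(x)=-\ell\,\theta\Big(y^i-\frac1n\sum_jy^j\Big),\qquad\text{so that }H\equiv0 .$$

Fix $C^2$ piecewise polynomial functions on $\mathbb R$, each constant near $+\infty$ and near $-\infty$, with the following properties.

- $\psi$ is odd, and $\psi(r)=r$ on $[-46,46]$.
- $\gamma$ is odd, $0\le\gamma'\le1/21$, $\gamma=0$ on $[0,3]$, and $\gamma=1$ on $[30,\infty)$.
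- $\chi$ is nondecreasing, $\chi=0$ on $(-\infty,-1.9]$, and $\chi'=1$ on $[-1,46]$.
- $S$ is nondecreasing, $S=0$ on $(-\infty,1]$, and $S=1$ on $[2,\infty)$.
- $\rho\ge0$ is even, vanishes outside $[-0.9,0.9]$, and equals a constant $\mu>0$ on $[-0.6,0.6]$. It is small enough that $\sup|\rho'|\cdot\sup\psi^2\le1/4$.
- $B,V,Z$ are even. On $[0,46]$ their derivatives take the values below and are monotone in the gaps.

| Function | Values |
|---|---|
| $-B'$ | $0$ on $[0,19]$; $\ 1/4$ on $[19.5,20]$; $\ -2$ on $[20.1,46]$ |
| $-V'$ | $0$ at $0$; $\ 12$ on $[0.5,2]$; $\ 11$ on $[3,31]$; $\ -1$ on $[32,46]$ |
| $-Z'$ | $0$ at $0$; $\ -180$ on $[0.2,1]$; $\ 180$ on $[2,3]$; $\ -180$ on $[4,46]$ |

Let $Q(s)=12(4s-1)_+^3$, so that $Q(1/2)=12$, and let $s^\pm=\frac1n\sum_iS(\pm\eta^i)$. Define
$$W=B(\theta)+V(\omega)-\psi(\theta)\gamma(\omega)+\chi(\omega)Q(s^+)+\chi(-\omega)Q(s^-)+\frac1n\sum_i\Big(\tfrac12\rho(\theta)\psi(\eta^i)^2+\nu Z(\eta^i)\Big).$$
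Finally, set
$$U(x)=cn\zeta^2\,W(\theta,\omega,\eta),\qquad F(z)=\beta\max_p\big\{U(p)-\tfrac12\|p-z\|^2\big\}.$$
The last formula is the standard way to prescribe a Moreau envelope. The starting set is
$$|\theta_0+20|<0.1,\qquad2<\omega_0<3,\qquad|\eta_0^i|<0.3 .$$

The mechanism is as follows. A positive $\omega$ drives $\theta$ from about $-20$ to about $20$. As $\theta$ passes zero, the $\rho$ term resets the $\eta^i$. Sampling index $i$ then shifts $\eta^i$ by the change in its stored value of $\theta$. The sign of $\omega$ can flip only after more than half of the $\eta^i$ have risen. Those indices must have been sampled since the reset, so their stored values are far from $-20$, and they can flip $\omega$ again after the return crossing.

### 4.2 Quadratic problems with one equality constraint

Let $F$ be the indicator of $\{0\}$, so that $z_t=0$. Choose $\xi_i\in\{-1,0,1\}$ with sum zero and at most one zero entry. Then $\frac1n\sum\xi_i^2\ge2/3$. Let $a\in(0,1)$ be small, with $a\tau\le L/2$.

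- **(Q1)** $d=1$, $A=\sqrt{\lambda'}$, $H_i(x)=x-\frac{L'}2x^2$ and $x_0=0$. Here $(\lambda',L')$ is $(\lambda,L)$ or $(\Lambda,0)$.
- **(Q2)** $x=(\theta,y)$, $A=(0,\sqrt\Lambda)$, $H_i(x)=\frac{a\tau}2\theta^2+\frac L2\xi_i\theta y$ and $x_0=(1,0)$.
- **(Q3)** As (Q2), but with $H_i(x)=\frac12\big(a\tau+\frac L2\xi_i\big)\theta^2$.

In (Q2) and (Q3), $\Delta\le a\tau$. In (Q1), $\Delta=1/L$, but $H$ is not bounded below. For any finite horizon, we can modify the $H_i$ outside an interval containing all possible iterates so that Assumption 3.1 holds. This changes neither $\Delta$ nor those iterates, so (Q1) gives valid lower bounds on $\mathcal C$.

## 5 Conclusion

In the range (4), the largest primal step of SADMM with SAGA that is safe on all problems has order $b/(\beta\Lambda L^2n^2)^{1/3}$. Neither the KL property nor a different sampling order permits a step of larger order. After tuning, the conditioning of $A$ multiplies the sampling cost of SAGA and SVRG by $\kappa^{1/3}$, while for SARAH it contributes only an additive term.

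The absolute constants are far from optimal, and the examples depend on the parameters. Theorem 3.4 concerns constant parameters and the residual (2), so it does not cover adaptive steps or post-processing of the iterates. Below the threshold we prove square summability, not convergence of the whole sequence.

## A Proofs of main theorems

Write $e_t=g_t-\nabla H(x_t)$ and $D_t=x_{t+1}-x_t=-(G_t+e_t)/\tau$. For a fixed horizon $T$ and a random sequence $(w_t)$, put $[w]=\sum_{t<T}\mathbb E\|w_t\|^2$. Set $\alpha=2\beta\Lambda/\tau$ for SAGA and SVRG, and $\alpha=1$ for SARAH. Under (4),
$$\sigma\le\alpha\le1\qquad\text{and}\qquad L+\beta\Lambda\le\alpha\tau .$$

### A.1 Properties of the SAGA and SVRG approximations

**Lemma A.1.** Under the hypotheses of Theorem 3.2, SAGA and SVRG satisfy $\alpha[e]\le\frac12[G]$.

*Proof.* Let $a_i=x_t-\varphi^i_t$ and $\Upsilon_t=\frac1n\sum_i\|a_i\|^2$. Then $\mathbb E_te_t=0$ and $\mathbb E_t\|e_t\|^2\le L^2\Upsilon_t/b$. We have
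$$\|x_{t+1}-\varphi^i_{t+1}\|^2\le\big(1-\tfrac12\mathbf 1_{i\in I_t}\big)\|a_i\|^2+2\langle a_i,D_t\rangle+3\|D_t\|^2 .$$
This is immediate for $i\notin I_t$. For $i\in I_t$ it reduces to $\|a_i+2D_t\|^2\ge0$.

Since $\mathbb E_tD_t=-G_t/\tau$, Young's inequality gives
$$2\,\mathbb E_t\langle a_i,D_t\rangle\le\frac q4\|a_i\|^2+\frac4{q\tau^2}\|G_t\|^2 .$$
Each index lies in $I_t$ with probability $q$, so
$$\mathbb E_t\Upsilon_{t+1}\le\Big(1-\frac q4\Big)\Upsilon_t+\frac7{q\tau^2}\|G_t\|^2+\frac3{\tau^2}\mathbb E_t\|e_t\|^2 .$$
Summing from $\Upsilon_0=0$ yields
$$[e]\le\frac{28L^2}{bq^2\tau^2}[G]+\frac{12L^2}{bq\tau^2}[e].$$
The last coefficient equals $12L\sqrt{\Theta/(b\tau\beta\Lambda)}$, which is at most $0.01$ by (4). Hence $\alpha[e]\le57\,\Theta[G]\le\frac12[G]$. ∎

### A.2 Properties of the SARAH approximation

**Lemma A.2.** SARAH always satisfies $\mathbb Ee_t=0$. If $bq\tau^2\ge6L^2$, then $[e]\le\frac12[G]$.

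*Proof.* We have $e_t=0$ at $t=0$ and at every refresh. Otherwise $e_t-e_{t-1}$ is conditionally centered, with second moment at most $L^2\|D_{t-1}\|^2/b$. This proves the first claim and the standard recursion
$$\mathbb E\|e_t\|^2\le(1-q)\Big(\mathbb E\|e_{t-1}\|^2+\frac{L^2}b\mathbb E\|D_{t-1}\|^2\Big).$$
Summing gives $[e]\le\frac{L^2}{bq}[D]\le\frac13([G]+[e])$. ∎

### A.3 Proof of Theorem 3.2

Put $X=[G]+\alpha[e]$, $d_t=\beta(Ax_t-z_{t+1})$ and
$$P_t=\nabla H(x_t)+A^Tu_t=G_t-A^Td_t .$$
Then $u_{t+1}-u_t=\sigma(d_t+\beta AD_t)$. Since $\beta\Lambda/\tau\le\alpha/2$, we also have $[\beta A^TAD]\le X$.

**Step 1: the multiplier.** The updates give
$$P_{t+1}=(1-\sigma)P_t+\sigma(G_t+\beta A^TAD_t)+\nabla H(x_{t+1})-\nabla H(x_t).$$
Let $p_l=\sigma(1-\sigma)^{l-1}$ and $t_l=\max\{t-l,0\}$ for $l\ge1$. Unrolling the recursion,
$$P_t=(1-\sigma)^tP_0+\sum_{j<t}p_{t-j}(G_j+\beta A^TAD_j)+r_t,\qquad r_t=\sum_{l\ge1}p_l\big(\nabla H(x_t)-\nabla H(x_{t_l})\big).$$
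By Jensen's inequality, the second moments of the middle term sum to at most $4X$. Its second moment at $t=T$ is at most $4\sigma X$.

For $r_t$ we use
$$\mathbb E\|x_t-x_{t_l}\|^2\le\frac2{\tau^2}\sum_{j=t_l}^{t-1}\mathbb E\big(l\|G_j\|^2+l'\|e_j\|^2\big).$$
Here $l'=l$ for SARAH. For SAGA and SVRG we may take $l'=1$, because the $e_j$ are martingale differences.

The weights satisfy $\sum p_l=1$, $\sum lp_l=1/\sigma$ and $\sum l^2p_l\le2/\sigma^2$. Each $j$ lies in at most $l$ of the windows $[t_l,t)$. Using $L\le\sigma\tau$ and $\sigma\le\alpha$, we obtain $[r]\le4X$ and $\mathbb E\|r_T\|^2\le2\sigma X$. Therefore

$$[P]\le\frac{3\|P_0\|^2}\sigma+24X,\qquad\mathbb E\|P_T\|^2\le3\|P_0\|^2+18\sigma X,\qquad[A^Td]\le\frac{6\|P_0\|^2}\sigma+50X. \tag{5}$$

**Step 2: descent.** Let $M_t=\min_z\mathcal L_\beta(x_t,z,u_t)$, so that $M_0\le f(x_0)$. The function $\mathcal L_\beta(\cdot,z_{t+1},u_t)$ is $\alpha\tau$-smooth and has gradient $G_t$ at $x_t$. Testing the minimum in $M_{t+1}$ with $z_{t+1}$ gives
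$$M_{t+1}\le M_t+\langle G_t,D_t\rangle+\frac{\alpha\tau}2\|D_t\|^2+\frac\sigma\beta\|d_t+\beta AD_t\|^2 .$$
The two middle terms together have expectation at most $\frac1{2\tau}\mathbb E(\alpha\|e_t\|^2-\|G_t\|^2)$. For $\alpha=1$ this is an identity, and otherwise it follows from $\mathbb E_te_t=0$. By A.2 and (5), the last terms sum in expectation to at most
$$\frac{12\|P_0\|^2+102\sigma X}{\beta\lambda}.$$

**Step 3: conclusion.** Let $w=A^\dagger(Ax_T-z_{T+1})$. Then $A(x_T-w)=z_{T+1}$ and $\|Aw\|^2\ge\lambda\|w\|^2$. Smoothness of $H$ gives
$$M_T\ge f(x_T-w)+\langle P_T,w\rangle+\frac{\beta\lambda-L}2\|w\|^2\ge\inf f-\frac{\|P_T\|^2}{\beta\lambda}.$$
Combining this with Step 2, (5) and (4),
$$[G]-\alpha[e]\le2\tau\Big(f(x_0)-\inf f+\frac{15\|P_0\|^2+120\sigma X}{\beta\lambda}\Big)\le2\tau\Delta+0.024X .$$
Lemmas A.1 and A.2 give $\alpha[e]\le\frac12[G]$. Hence $[G]\le4.4\tau\Delta$ and $X\le6.6\tau\Delta$.

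Finally, $\|P_0\|^2/\sigma\le\tau\Delta$. By (5), the feasibility terms in (2) sum in expectation to at most
$$\frac{L^2}{(\beta\lambda)^2}[A^Td]\le10^{-8}\cdot336\,\tau\Delta .$$
All bounds are uniform in $T$, and $[D]\le2([G]+[e])/\tau^2$. Both claims follow. ∎

### A.4 Proof of Theorem 3.3

We use the problem of Section 4.1. Below, $C$ denotes constants that depend only on the scalar functions fixed there, and $\delta=0.01$.

We first fix $c$ small and then $\Theta_1$ large. Since
$$(c\nu)^3=\frac{L^2}{\beta^2n\Theta}\le\frac1{\Theta_1},$$
the number $\nu$ is as small as we wish. In particular we may assume $\ell\le L$, so that A.3 holds, and $n\zeta^2=\Gamma\nu\le1$. It follows that $q\le h\le k\le2c$.

**Step 1: the proximal map.** In the variables $\eta/\sqrt n$, each average over $i$ in $W$ has gradient and Hessian bounded by $C$. Since $n\zeta^2\le1$, this gives $\|\nabla^2U\|\le Cc\le1/2$.

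The maximum defining $F(z)$ is therefore attained at the unique $p$ with $z=p-\nabla U(p)$, and $p$ is a Lipschitz function of $z$. Thus $F$ is bounded and semialgebraic, with Lipschitz gradient $\beta(p-z)$.

For all $p$ and $z$ we have $F(z)+\frac\beta2\|z-p\|^2\ge\beta U(p)$, with equality exactly when $z=p-\nabla U(p)$. With $w_t=u_t/\beta$ and $\hat x_t=x_t+w_t$, Algorithm 1 becomes
$$\begin{aligned}z_{t+1}&=\hat x_t-\nabla U(\hat x_t),\\ x_{t+1}&=x_t-\tfrac\beta\tau\nabla U(\hat x_t)-\tfrac1\tau g_t,\\ w_{t+1}&=(1-\sigma)w_t+\sigma\big(\nabla U(\hat x_t)+D_t\big).\end{aligned}$$
Let $\hat\theta,\hat\omega,\hat\eta^i$ be the scaled coordinates of $\hat x_t$, and let $s_t^\pm$ be evaluated at $\hat x_t$. Let $\phi^i_t$ be the first coordinate of $\varphi^i_t$.

**Step 2: equations of motion and boundedness.** Suppose that $|\theta|,|\omega|,|\eta^i|\le45$ up to time $t$.

The sum $\sum_{j<t}(1-\sigma)^{t-1-j}D_j$ equals $x_t$ minus a convex combination of earlier iterates. Each hatted coordinate therefore differs from the true one by at most $Cc+90\sigma\le\delta$.

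By Definition 2.1, the contribution of $-g_t/\tau$ to $\eta^i_{t+1}-\eta^i_t$ is
$$(\phi^i_{t+1}-\phi^i_t)-\frac1n\sum_{j\in J_t}(\theta_t-\phi_t^j)+q\Big(\phi^i_t-\frac1n\sum_j\phi^j_t\Big).$$
Its contribution to $\theta$ has size at most $270\,\ell\zeta/\tau=270\nu h\le h/8$. Its contribution to $\omega$ is zero. Hence

$$\theta_{t+1}=\theta_t+h\big(\gamma(\hat\omega)-B'(\hat\theta)+E_t\big),\qquad|E_t|\le\tfrac14, \tag{6}$$

$$\omega_{t+1}=\omega_t+h\big(-V'(\hat\omega)+\hat\theta\gamma'(\hat\omega)-\chi'(\hat\omega)Q(s_t^+)+\chi'(-\hat\omega)Q(s_t^-)\big), \tag{7}$$

$$\eta^i_{t+1}=\eta^i_t+\phi^i_{t+1}-\phi^i_t+f^i_t. \tag{8}$$

Here $E_t$ includes the $\rho'$ term, and for some $|E^i_t|\le180q$,

$$f^i_t=-k\rho(\hat\theta)\hat\eta^i-qZ'(\hat\eta^i)+E^i_t-k\chi(\hat\omega)Q'(s_t^+)S'(\hat\eta^i)+k\chi(-\hat\omega)Q'(s_t^-)S'(-\hat\eta^i). \tag{9}$$

The increments of $\theta$ and $\omega$, and the numbers $f^i_t$, all have size at most $Cc\le\delta$. The values of $Z'$ give two sign rules.

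- **(S1)** $f^i_t\ge0$ if $\eta^i_t\in[-45,-4.1]\cup[-0.9,-0.3]$, and $f^i_t\le0$ on the reflected set.
- **(S2)** $f^i_t\ge0$ if $\eta^i_t\in[2.1,2.9]$ and $|\theta_t|\ge1$.

Lemma 2.3 applied to (6) and (7) gives $|\theta|\le20.2$ and $|\omega|\le34$ up to time $t+1$. Then $\pm\phi^i$ have drop at most $40.4$, so (S1) gives $|\eta^i|\le4.1+40.4+\delta<45$.

By induction, all these bounds and equations hold at all times. This proves claim 1. Note also that $|\hat\theta\gamma'(\hat\omega)|\le1$.

**Step 3: the induction hypothesis.** Consider a time $T_0$ at which:

- **(I1)** $\theta\le-19.9$ and $\omega\ge2$;
- **(I2)** at most $n/8$ indices have $\eta^i>0.7$;
- **(I3)** the set $K=\{i:\phi^i_{T_0}\le1\}$ has more than $n/2$ elements.

These hold at $T_0=0$. We show that they hold at a later time $T_2$ with the signs of $\theta,\omega,\eta^i,\phi^i$ reversed. Since $U$ and the $H_i$ are even, the argument then repeats indefinitely.

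**Step 4: the crossing.** Consider the $N=\lceil90/h\rceil$ steps after $T_0$. Since $qN\le91/\Gamma$, at most $n/8$ indices are sampled in this window, and $360qN\le\delta$.

An index that starts with $\eta^i\le0.7$ and is not sampled keeps $\eta^i\le0.71$, by (S1) and Lemma 2.3. With (I2), this gives $s^+_t\le1/4$ throughout the window. Hence $Q(s_t^+)=Q'(s_t^+)=0$ there.

By (7), $\omega$ increases by at least $10h$ per step while $2\le\omega<30.5$. It reaches $30.5$ within $3/h$ steps and stays at least $30.49$ for the rest of the window. In particular $\chi(-\hat\omega)=0$, so the last two terms of (9) vanish throughout the window.

During those first $3/h$ steps, $\theta$ moves by at most $3.25h$ per step and stays below $-10$. Afterwards $\gamma(\hat\omega)=1$. By (6), $\theta$ then increases by at least $h/2$ per step until the first time $T_1$ at which $\theta\ge19.95$. This takes at most $81/h$ further steps, so $T_1$ lies in the window.

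Let $T_a$ and $T_b$ be the first times after $T_0$ at which $\theta\ge-1$ and $\theta\ge1$, respectively. On $[T_b,T_1)$ we have $\rho(\hat\theta)=0$, so

$$\sum_{T_b\le t<T_1}|f^i_t|\le360qN\le\delta. \tag{10}$$

**Step 5: the reset.** Near zero, $\theta$ moves by at most $1.25h$ per step. It therefore spends at least $1/(2h)$ consecutive steps in $[-\frac12,\frac12]$, and $\rho(\hat\theta)=\mu$ during these steps.

If $\eta^i_t<-0.3$ at such a step, then $f^i_t\ge0.29k\mu-360q\ge0.1k\mu$ for small $\nu$. If this held at all these steps, $\eta^i-\phi^i$ would increase by at least $\mu/(20\Gamma\nu)$. For small $\nu$ this exceeds $180$, which contradicts Step 2. The same argument applies to $\eta^i_t>0.3$. Thus

$$\text{each }i\text{ has a time in }[T_a,T_b)\text{ with }\eta^i\ge-0.3\text{, and a time in }[T_a,T_b)\text{ with }\eta^i\le0.3. \tag{11}$$

By (S1) and Lemma 2.3,

$$|\eta^i_t|\le0.31\quad\text{whenever }t\ge T_b\text{ and }i\text{ is not sampled in }[T_a,t). \tag{12}$$

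**Step 6: $\omega$ changes sign.** Let $T_2\le\infty$ be the first time after $T_1$ at which $\omega\le-2$. On $[T_1,T_2)$ we have $\gamma(\hat\omega)\ge0$. Lemma 2.3 applied to (6) gives $\theta\in[19.9,20.2]$ on $[T_1,T_2]$. Consequently every $\phi^i$ has drop at most $0.3$ on that interval.

At least $7n/8$ indices were not sampled in $[T_a,T_1)$. By (12), (S1) and Lemma 2.3, they satisfy $\eta^i\ge-0.62$ on $[T_1,T_2]$. Hence $Q(s^-_t)=0$ there, and the reversed (I2) holds at $T_2$ if $T_2$ is finite.

Now let $i\in K$. We have $\phi^i\le1$ on $[T_0,T_b]$. The values stored from time $T_a$ on are at least $-1$, increase until $T_1$, and then lie in $[19.9,20.2]$. So $\phi^i$ has drop at most $2$ on $[T_a,T_2]$. By (11), (S1) and Lemma 2.3 with $a=-4.1$, we get $\eta^i\ge-6.11$ on $[T_b,T_2]$. There are two cases.

- If $\phi^i_{T_1}\ge10.1$, then (8) and (10) give $\eta^i_{T_1}\ge-6.11+9.1-\delta>2.9$.
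- If $\phi^i_{T_1}<10.1$, then just after the first sampling of $i$ in $[T_1,T_2)$ we have $\eta^i\ge-6.11+9.8-\delta>2.9$.

In both cases, (S2) and Lemma 2.3 then keep $\eta^i\ge2.59$ until $T_2$, so that $S(\hat\eta^i)=1$.

Suppose that $T_2=\infty$. Every index in $K$ is eventually sampled, so from some time on
$$Q(s^+_t)\ge Q(|K|/n)>12 .$$
The bracket in (7) is then at most $12-Q(|K|/n)<0$ when $\hat\omega\ge-1$, and at most $-11$ when $-2.01\le\hat\omega\le-1$. So $\omega$ decreases by at least a fixed positive amount at each step, a contradiction. Therefore $T_2<\infty$, and the reversed (I1) holds at $T_2$.

**Step 7: more than half of the stored values are recent.** Suppose that $s^+_t\le1/2$ throughout $[T_1,T_2)$. Then the bracket in (7) is nonnegative whenever $\hat\omega\in[0.5,2]$. Lemma 2.3 gives $\omega_{T_2}\ge0.99$, which is false.

So at some time in $[T_1,T_2)$, more than $n/2$ indices have $\hat\eta^i>1$. By (12), each of them was sampled in $[T_a,T_2)$. Since $\theta\ge-1$ on that interval, each has $\phi^i_{T_2}\ge-1$. This is the reversed (I3).

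The induction is complete, which proves claim 2. Every crossing contains steps with $|\theta_{t+1}-\theta_t|\ge h/2$ at which the first coordinate of $G_t=\beta\nabla U(\hat x_t)$ has size at least $\tau h/2$. This proves claim 3. ∎

### A.5 Proof of Theorem 3.4

**Upper bounds.** Take $b=1$, $q=1/n$, $\beta=10^4L/\lambda$ and $\sigma=L/\tau$. For SAGA and SVRG, take
$$\tau=\max\{2\beta\Lambda,\ (120\beta\Lambda L^2n^2)^{1/3}\}.$$
For SARAH, take $\tau=\max\{2\beta\Lambda,\sqrt{6n}\,L\}$. Theorem 3.2 gives $\mathcal C\le10\tau$, and $\beta\Lambda=10^4\kappa L$.

For the lower bounds, fix parameters with $\mathcal C<\infty$. Recall that all three estimators satisfy $\mathbb Ee_t=0$.

**Step 1: the penalty must be large.** In (Q1), put $\bar x_t=\mathbb Ex_t$ and $\varrho=1+(L'-\beta\lambda')/\tau$. Eliminating the multiplier gives
$$\bar x_{t+2}=(1+\varrho-\sigma\beta\lambda'/\tau)\,\bar x_{t+1}-\varrho\,\bar x_t,\qquad\bar x_0=0,\quad\bar x_1=-1/\tau .$$
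Hence $\bar x_{t+1}^2-\bar x_t\bar x_{t+2}=\varrho^t/\tau^2$. Since $\mathbb ER_t^2\ge L^2\bar x_t^2$, finiteness of $\mathcal C$ forces $|\varrho|<1$. The two choices of $(\lambda',L')$ give

$$\beta\lambda>L,\qquad\beta\Lambda<2\tau,\qquad\text{and so}\quad\tau>\kappa L/2. \tag{13}$$

**Step 2: the cost of a short step.** In (Q2), $\mathbb E\theta_t=(1-a)^t$, and the first coordinate of $G_t$ is $a\tau\theta_t$. Its second moments sum to at least $a\tau^2/2\ge\tau\Delta/2$. Thus

$$\mathcal C\ge\bar b\tau/2\ge\bar b\,\kappa L/4. \tag{14}$$

This gives the term $\kappa L$. It also proves both lower bounds when $\bar b\ge n/2$, so from now on we assume $b\le n/2$ and $q\le1/2$.

**Step 3: SAGA and SVRG.** We continue with (Q2) and use a superscript $y$ for second coordinates. Put $\alpha_0=\beta\Lambda/\tau$, $Y_t=\beta\Lambda y_t$ and $U_t=\sqrt\Lambda u_t$. Then
$$G^y_t=U_t+Y_t,\qquad Y_{t+1}=Y_t-\alpha_0(G^y_t+e^y_t),\qquad U_{t+1}=U_t+\sigma Y_{t+1},$$
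with $U_0=Y_0=0$. Let $(k_t)$ be the response of $G^y$ to the input $e^y=(1,0,0,\dots)$. The actual errors are martingale differences, so
$$\sum_t\mathbb E(G^y_t)^2=\Big(\sum_tk_t^2\Big)\sum_t\mathbb E(e^y_t)^2 .$$

We claim that $\sum k_t^2\ge\alpha_0/2$. Assume that the sum is finite, and consider the trajectory $(U_t,Y_t)$ of this response. For $t\ge1$ we have $\sigma Y_{t+1}=k_{t+1}-(1-\alpha_0)k_t$, so $Y$ and $U$ are square summable. Moreover,
$$\sigma\sum_{t\ge1}U_tY_t=\sum_{t\ge1}U_t(U_t-U_{t-1})\ge0,$$
which gives $\sum k_tY_t\le\sum k_t^2$. The claim follows from
$$\alpha_0^2=Y_1^2=\sum_{t\ge1}(Y_t^2-Y_{t+1}^2)\le2\alpha_0\sum_tk_tY_t\le2\alpha_0\sum_tk_t^2 .$$

Next we bound the errors from below. Let $\phi^i_t$ be the first coordinate of $\varphi^i_t$, and put $c_i=\frac L2\xi_i(\theta_t-\phi^i_t)$, with mean $\bar c$. The variance formula for sampling without replacement, followed by Cauchy–Schwarz and $\sum\xi_i=0$, gives
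$$\mathbb E_t(e^y_t)^2=\frac{n-b}{b(n-1)}\cdot\frac1n\sum_i(c_i-\bar c)^2\ge\frac1{2b}\Big(\frac1n\sum_i\xi_ic_i\Big)^2 .$$
The number $m_t=\mathbb E(\phi^i_t-\theta_t)$ does not depend on $i$. Jensen's inequality therefore gives $\mathbb E(e^y_t)^2\ge L^2m_t^2/(18b)$.

We have $m_0=0$ and $m_{t+1}=(1-q)m_t+a(1-a)^t$. For $a<q$ this gives
$$m_t=a\,\frac{(1-a)^t-(1-q)^t}{q-a},\qquad\sum_tm_t^2=(1+o(1))\frac a{2q^2}\quad\text{as }a\to0 .$$
Combining these estimates with $\Delta\le a\tau$ and letting $a\to0$, we obtain $\mathcal C\ge\bar b\tau\Theta/72$.

Together with (14), this gives $\mathcal C\ge\bar b\tau\Theta^{1/3}/72$. Finally, $\bar b\ge b^{1/3}(nq)^{2/3}$, so by (13),
$$\mathcal C\ge\tfrac1{72}(\beta\Lambda L^2n^2)^{1/3}\ge\tfrac1{72}\,\kappa^{1/3}n^{2/3}L .$$

**Step 4: SARAH.** In (Q3), identify $g_t$ with its first coordinate. Then $\theta_t-\theta_{t-1}=-g_{t-1}/\tau$, and at a step without refresh,
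$$g_t=\Big(1-a-\frac L{2b\tau}\sum_{j\in J_t}\xi_j\Big)g_{t-1}.$$
The batch mean of $\xi$ is centered and has variance at least $1/(3b)$. Hence
$$\mathbb Eg_t^2\ge(1-q)\Big((1-a)^2+\frac{L^2}{12b\tau^2}\Big)\mathbb Eg_{t-1}^2 .$$
If $L^2>24bq\tau^2$, this factor exceeds $1$ for small $a$, because $(1-q)(1+2q)\ge1$. Then $\mathbb E\theta_t^2$ is unbounded, which contradicts $\mathcal C<\infty$.

So $\tau\ge L/\sqrt{24bq}$. Since $\bar b\ge2\sqrt{bnq}$, (14) gives $\mathcal C\ge L\sqrt{n/24}$. ∎
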